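# (Adaptive) scaled gradient methods via a telescoped Polyak condition: a short proof of convergence, rates and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghaderi, Rahimi, Moreau and Ahookhosh established global convergence, complexity bounds and linear rates for a scaled gradient algorithm (SGA) and an adaptive variant (AdaSGA) on locally smooth convex functions. We give a short, self-contained proof of these results. In both methods the step-size is at most twice Polyak's, up to a telescoping term. For AdaSGA this remains true when the optimal value is replaced by the best value found. A single summation then gives boundedness and both complexity bounds, and the same inequality gives the linear rate. No second Lyapunov function is needed, and the hypothesis $\tau>1$ can be dropped. We also correct two statements about SGA that are false as printed.

## 1 Introduction

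We study the problem
$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$
under the following standing hypothesis.

**Assumption 1.**

(A1) $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla f$ is locally $\nu$-Hölder for some $\nu\in(0,1]$.

(A2) The minimum $f^*$ is attained. The solution set is denoted by $\mathcal X^*$.

Ghaderi et al. [5] analyze two methods of the form
$$x^{k+1}=x^k-\lambda_k\nabla f(x^k). \tag{2}$$
In the *scaled gradient algorithm*, $\lambda_k$ is proportional to $\|\nabla f(x^k)\|^{(1-\nu)/\nu}$, a scaling also used in [3]. Its analysis in [5] rests on characterizations of smoothness and cocoercivity on convex subsets of $\mathbb R^n$. These in turn use a local Baillon–Haddad theorem.

The *adaptive* method estimates the curvature from two consecutive gradients, following Malitsky and Mishchenko [8, 9]. It has a damping parameter $\tau\ge1$, and for $\tau=1$ it is rule (14) of [9]. The simplest analyses known to us are those of [9] for convex functions and of [8] for the linear rate. They use an energy built from two consecutive iterates, as do [5, 6, 7]. For the linear rate, both [8] and [5] change the energy and damp the step-size rule; [8] explains that the undamped derivation would be too technical. A local linear rate for a related rule, assuming a positive definite Hessian at the limit, appears in [14].

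### 1.1 Contribution

No single theorem of [5] is labelled as the main one. We therefore prove the convergence theorems for both methods: Theorems 3.13–3.15, 3.17 and 3.19–3.21 of [5] for SGA, and Theorems 4.3, 4.4, 4.6 and 4.7 for AdaSGA. The proof is organized around the condition
$$\|x^{k+1}-x^k\|^2\le 2\lambda_k\big(f(x^k)-f^*-m\big)+e_k-e_{k+1},\qquad e_k\ge0. \tag{3}$$
For $m=0$ and $e_k\equiv0$, it says that $\lambda_k$ is at most twice Polyak's step-size [13].

**(i) AdaSGA.** We prove (3) with a free level $m$, and with $e_k$ depending only on the current iterate and step-size data. This removes the following parts of the earlier proofs.

| Goal | Earlier proofs [5, 8, 9] | Present proof |
|---|---|---|
| Bound by the initial data | separate estimate for the first step | the energy starts at $k=0$ |
| Rate for function values | summation by parts, checking the signs and total of the weights | take $m$ to be the best gap |
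| Rate for gradients | second derivation with a sharper convexity inequality | read off the same sum |
| Linear rate | second energy, three contraction factors, lower bound on step-size ratios, $\tau>1$ | same energy, any $\tau\ge1$ |

All resulting bounds are at least as strong as those of [5].

**(ii) SGA.** Here (3) holds with $e_k$ a tail sum. The arguments are classical, and the gain is that two short lemmas replace the preparatory theory of [5, Section 3.1]. The iterates converge for a wider range of step-sizes.

Two assertions of [5] cannot be proved as printed: a decrease constant for $\nu<1$, and linear convergence for every Kurdyka–Łojasiewicz (KL) exponent. Remark 3.6 gives counterexamples, and we prove the corrected statements. The proofs below use no result of [5]. Citations next to them record where an idea comes from.

### 1.2 Organization

Section 2 fixes notation. Section 3 contains the two lemmas and the analysis of SGA. Section 4 treats AdaSGA and is independent of Section 3.2. Section 5 concludes.

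## 2 Preliminaries and notation

We write $\overline B(x;r)$ for a closed Euclidean ball and set $p:=(1+\nu)/\nu$. For a sequence (2) and a point $z\in\mathcal X^*$, put
$$g^k:=\nabla f(x^k),\qquad F_k:=f(x^k)-f^*,\qquad s_k:=\lambda_k\|g^k\|,$$
$$r_k:=\|x^k-z\|,\qquad D_k:=\langle g^k,x^k-z\rangle-F_k .$$
Convexity gives $D_k\ge0$, and expanding a square gives
$$r_{k+1}^2=r_k^2-2\lambda_k(F_k+D_k)+s_k^2. \tag{4}$$

If $g^k=0$, the sequence stays at the minimizer $x^k$ and the claims about later iterates are trivial. We therefore divide by $\|g^k\|$ freely. We state rates only, since each iteration count in [5] results from solving the corresponding rate bound for $k$.

If $\nabla f$ is $\nu$-Hölder with constant $L$ on a convex set $S$, integration along a segment yields
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{L}{1+\nu}\|y-x\|^{1+\nu},\qquad x,y\in S. \tag{5}$$
The *KL inequality* is $(f(x)-f^*)^\vartheta\le\rho\|\nabla f(x)\|$, where $\vartheta\in(0,1)$ and $\rho>0$.

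**Fact 2.1 (Uniform constants).** *Let $S$ be a closed ball.*

(a) *$\nabla f$ is $\nu$-Hölder on $S$.*

(b) *If $f$ is locally strongly convex, then it is strongly convex on $S$.*

(c) *If a KL inequality holds near each minimizer, then one holds on all of $S$.*

*Proof.* Cover $S$ by finitely many open balls on which the property holds. This is possible in (c) because $\|\nabla f\|$ is bounded away from zero near a nonoptimal point.

(a) Let $\delta$ be a Lebesgue number of the cover. Points at distance less than $\delta$ share a ball. For other pairs, the Hölder quotient is at most $2\delta^{-\nu}\max_S\|\nabla f\|$.

(b) With $\mu$ the smallest of the constants, $f-\frac\mu2\|\cdot\|^2$ is locally convex, hence convex, on every segment in $S$.

(c) Take the largest exponent and use that $f-f^*$ is bounded on $S$. ∎

## 3 Gradient methods under local smoothness

### 3.1 Two lemmas for arbitrary step-sizes

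Part (b) of the first lemma is Opial's argument [12], used in a similar way in [8].

**Lemma 3.1 (Telescoped Polyak condition).**

(a) *If (3) holds at index $k$, then for every $z\in\mathcal X^*$,*
$$r_{k+1}^2+e_{k+1}+2\lambda_k(D_k+m)\le r_k^2+e_k .$$

(b) *If (3) holds for all $k$ with $m=0$, and $g^k\to0$, then $\{x^k\}$ converges to a minimizer.*

*Proof.* (a) Add (3) and (4).

(b) By (a), $\|x^k-z\|^2+e_k$ converges for every $z\in\mathcal X^*$. Thus $\{x^k\}$ is bounded, and its cluster points are minimizers because $g^k\to0$. For two cluster points $z,z'$, the difference $\|x^k-z\|^2-\|x^k-z'\|^2$ therefore converges. Its limit equals both $-\|z-z'\|^2$ and $\|z-z'\|^2$, so $z=z'$. ∎

The second lemma applies the test-point argument of [10, Theorem 2.1.5] at a minimizer.

**Lemma 3.2 (Gradient bound).** *If $\nabla f$ is $\nu$-Hölder with constant $L$ on $\overline B(z;r_k)$, then*
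$$D_k\ge \frac{\|g^k\|^p}{pL^{1/\nu}}.$$

*Proof.* Since $\nabla f(z)=0$, we have $t:=(\|g^k\|/L)^{1/\nu}\le r_k$. At $y:=z+tg^k/\|g^k\|$, convexity and (5) give
$$f^*-D_k+t\|g^k\|=f(x^k)+\langle g^k,y-x^k\rangle\le f(y)\le f^*+\tfrac{1}{1+\nu}\,t\|g^k\| .$$
Hence $D_k\ge t\|g^k\|/p$. ∎

### 3.2 SGA (scaled gradient algorithm)

Throughout this subsection we add the following hypothesis, as in [5].

**Assumption 2.** The level set $\Lambda:=\{x: f(x)\le f(x^0)\}$ is bounded.

Let $R_0:=\max_{x\in\Lambda}\|x\|$ and $\Omega:=\overline B\big(0;(1+2(1+\nu)^{1/\nu})R_0\big)$. Let $L>0$ be a Hölder constant of $\nabla f$ on $\Omega$.

> **Algorithm 1 (SGA).** Fix $0<\overline\alpha\le\widehat\alpha<((1+\nu)/L)^{1/\nu}$. Run (2) with $\lambda_k=\alpha_k\|g^k\|^{(1-\nu)/\nu}$, where $\alpha_k\in[\overline\alpha,\widehat\alpha]$.

Thus $s_k=\alpha_k\|g^k\|^{1/\nu}$. Define
$$\varphi(\alpha):=\alpha-\tfrac{L}{1+\nu}\alpha^{1+\nu},\qquad \sigma:=\min_{[\overline\alpha,\widehat\alpha]}\varphi>0,\qquad \beta:=\frac{2}{pL^{1/\nu}} .$$
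The convergence proofs of [5] take $\widehat\alpha=L^{-1/\nu}$ or $\widehat\alpha=\beta$. In both cases $\sigma=\varphi(\overline\alpha)$.

#### 3.2.1 Global convergence

**Theorem 3.3 (Global convergence and complexity of SGA).** *The iterates of Algorithm 1 satisfy the following.*

(a) *$x^k\in\Lambda$ and $F_k-F_{k+1}\ge\sigma\|g^k\|^p$ for all $k$.*

(b) *$\sum_k\|g^k\|^p\le F_0/\sigma$. In particular, $\min_{0\le k\le N}\|g^k\|\le\big(F_0/(\sigma(N+1))\big)^{1/p}$.*

(c) *$\{x^k\}$ converges to a minimizer $x^*$.*

(d) *For every $z\in\mathcal X^*$,*
$$r_{k+1}^2\le r_k^2-\alpha_k(2\beta-\alpha_k)\|g^k\|^{2/\nu}.$$
*If $\widehat\alpha\le\beta$, the subtracted term is at least $\overline\alpha^2\|g^k\|^{2/\nu}$.*

*Proof.* Suppose $x^k\in\Lambda$, so that $\|g^k\|\le L(2R_0)^\nu$. For $0<\alpha\le((1+\nu)/L)^{1/\nu}$, a step of length $\alpha\|g^k\|^{1/\nu}$ from $x^k$ then stays in $\Omega$. By (5),
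$$f\big(x^k-\alpha\|g^k\|^{(1-\nu)/\nu}g^k\big)\le f(x^k)-\varphi(\alpha)\|g^k\|^p. \tag{6}$$
Taking $\alpha=\alpha_k$ proves (a) by induction, and summing (a) proves (b).

(c) Since $2/\nu\ge p$, part (b) gives $\sum_k s_k^2<\infty$. Apply Lemma 3.1(b) with $e_k=\sum_{j\ge k}s_j^2$. This is the quasi-Fejér argument of [4].

(d) Taking $\alpha=L^{-1/\nu}$ in (6) gives $F_k\ge\frac\beta2\|g^k\|^p$. Lemma 3.2 gives the same bound for $D_k$, because $\overline B(z;r_k)\subseteq\overline B(0;3R_0)\subseteq\Omega$. Insert both bounds in (4). ∎

#### 3.2.2 Linear convergence under local strong convexity

**Theorem 3.4 (Linear rate of SGA).** *Let $\nu=1$ and $\widehat\alpha\le1/L$. Let $f$ be locally strongly convex, with constant $\mu$ on $\Omega$. Then for all $k$,*
$$r_{k+1}\le(1-\mu\overline\alpha)r_k,\qquad F_{k+1}\le(1-\mu\overline\alpha)F_k,\qquad\|g^k\|^2\le2LF_k .$$

*Proof.* The first bound is the Jacobian argument of [13]. Let $f_\varepsilon$ be a mollification of $f$. The segment $[z,x^k]$ lies in the interior of $\Omega$, so $\mu I\preceq\nabla^2f_\varepsilon\preceq LI$ on it for small $\varepsilon$. There, the Jacobian of $x\mapsto x-\alpha_k\nabla f_\varepsilon(x)$ has norm at most $1-\mu\overline\alpha$. Apply the mean value inequality and let $\varepsilon\to0$.

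Strong convexity gives $F_k\le\|g^k\|r_k-\frac\mu2r_k^2\le\|g^k\|^2/(2\mu)$. Since $\sigma\ge\overline\alpha/2$, Theorem 3.3(a) yields the second bound. The third follows from (6) with $\alpha=1/L$. ∎

This contains [5, Theorem 3.15], because
$$(1-\mu\overline\alpha)^2\le1-\tfrac{2\overline\alpha\mu L}{\mu+L},\qquad \mu\overline\alpha\ge\tfrac{\mu^2\overline\alpha^2}{4},\qquad 2L\le\tfrac{2L^2}{\mu}.$$

#### 3.2.3 Convergence rates under the KL inequality

The rates follow from the integral comparison of the Łojasiewicz method; see [1, 2].

**Theorem 3.5 (Rates of SGA under the KL inequality).** *Let the KL inequality hold on $\Omega$ with constants $\vartheta,\rho$, and put $\kappa:=\vartheta p-1$.*

(a) *If $\vartheta=\frac{\nu}{1+\nu}$, then $F_{k+1}\le(1-\sigma\rho^{-p})F_k$ for all $k$.*

(b) *If $\vartheta>\frac{\nu}{1+\nu}$, then $F_k\le(\kappa\sigma\rho^{-p}k)^{-1/\kappa}$ for all $k\ge1$.*

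(c) *In both cases the rate passes to the gradients and iterates through*
$$\|g^k\|\le(F_k/\sigma)^{1/p},\qquad\|x^k-x^*\|\le\frac{\widehat\alpha\rho}{(1-\vartheta)\sigma}F_k^{1-\vartheta}.$$

*Proof.* Part (a) and the first bound in (c) are immediate from Theorem 3.3(a) and $\|g^k\|\ge F_k^\vartheta/\rho$. For $a>0$, the same two inequalities give
$$\sigma\|g^j\|^{p-a}\le\rho^aF_j^{-a\vartheta}(F_j-F_{j+1})\le\rho^a\int_{F_{j+1}}^{F_j}t^{-a\vartheta}\,dt .$$
Take $a=p$ and sum over $j<k$. This gives $k\sigma\le\rho^pF_k^{-\kappa}/\kappa$, which is (b). Next take $a=1$ and sum over $j\ge k$. Since $\|x^k-x^*\|\le\sum_{j\ge k}s_j$ and $s_j\le\widehat\alpha\|g^j\|^{p-1}$, the second bound in (c) follows. ∎

**Remark 3.6 (Two corrections to [5]).**

(i) Theorems 3.13, 3.14 and 3.19–3.21 of [5] have $\sigma':=L\overline\alpha^{1+\nu}/(1+\nu)$ in place of $\sigma=\varphi(\overline\alpha)$. If $L\overline\alpha^\nu\le(1+\nu)/2$, then $\sigma\ge\sigma'$ and the printed bounds follow. This covers their whole range when $\nu=1$.

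Otherwise the decrease asserted in [5, Theorem 3.13(a)] is false. On $\mathbb R$, take $f'(x)=1-\max\{1-x,0\}^\nu$ and $x^0=1$. Then $f$ is convex and coercive, $L=1$ and $g^0=1$. For $\alpha_0=\overline\alpha$, the decrease is exactly
$$\int_0^{\overline\alpha}(1-t^\nu)\,dt=\sigma<\sigma'.$$
So $\sigma$ is the sharp constant, and we use it in the bounds derived from that decrease. For $\overline\alpha\le L^{-1/\nu}$ one always has $\varphi(\overline\alpha)\ge\nu\sigma'$.

(ii) It is claimed in [5] that a locally Lipschitz gradient yields a linear rate for every KL exponent, by choosing $\nu=\vartheta/(1-\vartheta)$. This choice is admissible only for $\vartheta\le\frac12$, where Theorem 3.5(a) applies. The function $f(x)=x^4$ has $\vartheta=\frac34$. For $x^0\ne0$, any $\nu\in(0,1]$ and $\widehat\alpha\le L^{-1/\nu}$, its iterates satisfy
$$0<x^{k+1}/x^k=1-4^{1/\nu}\alpha_k|x^k|^{3/\nu-1}\to1 .$$
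The convergence is therefore not linear.

## 4 AdaSGA (adaptive scaled gradient algorithm)

As in [5, Section 4], we now take $\nu=1$ and drop Assumption 2. The step-size $\alpha_k$ and scaling $\gamma_k$ of [5] affect the iterates only through $\lambda_k=\alpha_k\gamma_k$, so the method reads as follows.

> **Algorithm 2 (AdaSGA).** Fix $\lambda_0,\theta_0>0$, $\tau\ge1$ and $0<\omega\le1/\sqrt2$. With the convention $1/0=\infty$, run (2) with
> $$\lambda_{k+1}=\min\Big\{\lambda_k\sqrt{2(1-\omega^2)+\theta_k/\tau},\ \frac{\omega s_k}{\|g^{k+1}-g^k\|}\Big\},\qquad\theta_{k+1}=\frac{\lambda_{k+1}}{\lambda_k}. \tag{7}$$

Let $z$ be the projection of $x^0$ onto $\mathcal X^*$, and set
$$b:=\frac1{1-\omega^2}\le2,\qquad\eta:=r_0^2+2s_0^2+2\lambda_0\theta_0F_0,\qquad\mathcal W:=\overline B(z;\sqrt\eta).$$
Let $L>0$ be a Lipschitz constant of $\nabla f$ on $\mathcal W$, and put $\underline\lambda:=\min\{\lambda_0,\omega/L\}$. The number $\eta$ is that of [5]. The ball $\mathcal W$ lies in the interior of the ball used there, so the Lipschitz and strong convexity constants of [5] are valid choices here.

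The next lemma verifies (3). Its first step, inequality (8), is a form of [9, (12)]. The level $m$ is related to the nonoptimal comparison points of [7, Theorem 2.3], but here it is chosen independently of $z$.

**Lemma 4.1 (AdaSGA satisfies the telescoped Polyak condition).** *Fix $m\in\mathbb R$ and define $e_k:=bs_k^2+b\lambda_k\theta_k(F_k-m)$. If $m\le F_k$, then*
$$s_k^2+e_{k+1}\le2\lambda_k(F_k-m)+bs_k^2+\tfrac b\tau\lambda_k\theta_k(F_k-m).$$
*In particular, (3) holds at index $k$.*

*Proof.* Put $\delta:=(F_k-F_{k+1})/\lambda_k$. Convexity gives $\langle g^{k+1},g^k\rangle\le\delta\le\|g^k\|^2$, so
$$\|g^{k+1}\|^2-\|g^{k+1}-g^k\|^2=2\langle g^{k+1},g^k\rangle-\|g^k\|^2\le\delta. \tag{8}$$
Using (8), and then one entry of the minimum in (7) for each term, we obtain
$$
\begin{aligned}
\frac{e_{k+1}}b&=\lambda_{k+1}^2\Big(\|g^{k+1}\|^2+\frac{F_{k+1}-m}{\lambda_k}\Big)
\le\lambda_{k+1}^2\Big(\|g^{k+1}-g^k\|^2+\frac{F_k-m}{\lambda_k}\Big)\\
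&\le\omega^2s_k^2+\lambda_k\Big(\frac2b+\frac{\theta_k}\tau\Big)(F_k-m).
\end{aligned}
$$
Multiply by $b$, add $s_k^2$, and use $1+b\omega^2=b$. ∎

**Theorem 4.2 (Global convergence and complexity of AdaSGA).** *The iterates of Algorithm 2 satisfy the following.*

(a) *$x^k\in\mathcal W$ and $\lambda_k\ge\underline\lambda$ for all $k$.*

(b) *$\sum_k\|g^k\|^2\le L\eta/\underline\lambda$, and for all $N\ge1$,*
$$\min_{1\le k\le N}\|g^k\|^2\le\frac{L\eta}{N\underline\lambda},\qquad\min_{0\le k\le N}F_k\le\frac{\eta}{2N\underline\lambda}.$$

(c) *$\{x^k\}$ converges to a minimizer in $\mathcal W$.*

*Proof.* Fix $N$ and take $m:=\min_{0\le k\le N}F_k$ in Lemma 4.1. Then $e_N\ge0$ and $r_0^2+e_0\le\eta$. Summing Lemma 3.1(a) gives
$$r_N^2+2\sum_{k<N}\lambda_kD_k+2m\sum_{k<N}\lambda_k\le\eta. \tag{9}$$
All three terms on the left are nonnegative.

(a) The first term shows that $x^N\in\mathcal W$ for every $N$. Since $2(1-\omega^2)\ge1$, rule (7) then gives $\lambda_{k+1}\ge\min\{\lambda_k,\omega/L\}$.

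(b) Lemma 3.2 gives $2D_k\ge\|g^k\|^2/L$, so the second term of (9) yields the gradient bounds. The third term yields the bound on $m$.

(c) Apply Lemmas 4.1 and 3.1(b) with $m=0$. ∎

This contains [5, Theorems 4.3 and 4.4], with a smaller constant for the function values. Under strong convexity, the energy $r_k^2+e_k$ itself contracts.

**Theorem 4.3 (Linear convergence of AdaSGA).** *Let $f$ be locally strongly convex, with constant $\mu$ on $\mathcal W$, and let $\tau\ge1$. Put*
$$q_0:=\frac{\mu\underline\lambda}2,\qquad\overline\theta:=\max\{2,\theta_0\},\qquad q:=\max\Big\{\min\Big\{q_0,1-\frac1\tau\Big\},\ \frac{q_0}{1+\overline\theta}\Big\}\in\big(0,\tfrac12\big).$$
*Then for all $k\ge0$,*
$$r_k^2\le\eta(1-q)^{k-1},\qquad F_k\le\tfrac L2r_k^2,\qquad\|g^k\|\le Lr_k .$$

*Proof.* The last two bounds follow from smoothness on $\mathcal W$. For the first, take $m=0$ and write
$$V_k:=r_k^2+e_k=U_k+H_k,\qquad U_k:=r_k^2+bs_k^2,\qquad H_k:=b\lambda_k\theta_kF_k .$$
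Let $k\ge1$. Strong convexity gives $\|g^k-g^{k-1}\|\ge\mu s_{k-1}$, so $\mu\lambda_k\le\omega$ by (7). It also gives $D_k\ge\frac\mu2r_k^2$. Adding the bound of Lemma 3.2, we get
$$2\lambda_kD_k\ge\frac{\mu\lambda_k}2r_k^2+\frac{s_k^2}{2L\lambda_k}\ge q_0U_k ,$$
where the last step uses $2L\lambda_k\,bq_0=b(\mu\lambda_k)(L\underline\lambda)\le b\omega^2\le1$. The sum of (4) and the inequality of Lemma 4.1 therefore yields
$$V_{k+1}\le(1-q_0)U_k+H_k/\tau. \tag{10}$$
This gives the first entry of the maximum defining $q$, which is all that the statement in [5] requires.

For the second entry, $\theta_{k+1}\le\sqrt{2+\theta_k}$ implies $\theta_k\le\overline\theta$. Convexity gives $\lambda_kF_k\le s_kr_k$, so $H_k\le\overline\theta\,bs_kr_k\le\overline\theta U_k$. Hence (10) gives
$$V_{k+1}\le V_k-q_0U_k\le\Big(1-\frac{q_0}{1+\overline\theta}\Big)V_k .$$
Thus $V_{k+1}\le(1-q)V_k$ for $k\ge1$. Since $V_1\le V_0\le\eta$, the claim follows. ∎

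**Remark 4.4 (Comparison of constants).** The rate $\widehat q$ in [5, Theorem 4.6] is a minimum of three numbers. The first is $q_0$ and the third is less than $1-1/\tau$, so $q\ge\widehat q$. The prefactors there satisfy
$$\tilde c_1^2\ge10\eta,\qquad\tilde c_2\ge L\tilde c_1^2,\qquad\tilde c_3^2\ge\tfrac12L^2\tilde c_1^2,$$
because the radius in [5] exceeds $3\sqrt\eta$, and $\mu\le L$ and $\omega^2\le\frac12$. As $(1-q)^{-1}\le2$, Theorem 4.3 implies all the bounds in [5, Theorems 4.6 and 4.7].

**Remark 4.5 (Convergence needs no smoothness modulus).** Theorem 4.2(c) holds for every differentiable convex $f$ with a minimizer, and so in particular for $\nu<1$. The Hölder case was treated for related rules in [11].

Such an $f$ is $C^1$, and (9) used only convexity. Thus $\{x^k\}$ is bounded and $\sum_k\lambda_kD_k<\infty$. Suppose that a cluster point $\bar x$ has $\nabla f(\bar x)\neq0$. The tangent plane at $\bar x$ cannot touch the graph of $f$ at $z$, since $\nabla f(z)=0$. By continuity, $D_k$ is bounded away from zero whenever $x^k$ lies in a small ball $S$ around $\bar x$.

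It follows that $\sum_{x^k\in S}\lambda_k<\infty$, so the steps starting in $S$ have finite total length. After a sufficiently late visit near $\bar x$, the sequence therefore never leaves $S$. Hence $\sum_k\lambda_k<\infty$ and $x^k\to\bar x$. But then, for large $k$,
$$\theta_{k+1}\ge\min\Big\{1,\frac{\omega\|g^k\|}{\|g^{k+1}-g^k\|}\Big\}=1,$$
which contradicts $\sum_k\lambda_k<\infty$. So $g^k\to0$, and Lemma 3.1(b) applies.

## 5 Conclusion

SGA and AdaSGA both obey Polyak's step-size bound up to a telescoping term, and one lemma then gives convergence of their iterates. For AdaSGA, the free level $m$ makes boundedness and the two complexity bounds the three terms of inequality (9). The same energy contracts under local strong convexity, with or without damping. This recovers the convergence theorems of [5], subject to the two necessary corrections in Remark 3.6.
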